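# Approximating arbitrary tables of independency tests by trees and forests, within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees and forests can be recovered from independency tests with a single conditioning variable. In practice, however, the results of these tests seldom agree with any tree or forest. We give deterministic polynomial algorithms which, from any complete table of results, find a tree (or a forest) contradicting at most a constant times as many results as the best tree (or forest). Nothing is assumed about the errors. For $n$ variables, randomized versions perform only $O(n^2)$ tests for trees, which is optimal, and $O(n^2\log n)$ for forests. For forests, the factor cannot be brought arbitrarily close to one unless P = NP. The method also gives constant factors for binary trees with hidden internal nodes, learnt from complete tables of quartets or rooted triplets, and for the minimum-flip problem on complete matrices. The constants are large, and polytrees with head to head nodes are not covered.

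*Keywords:* graphical models, independency tests, approximation algorithms, trees, forests, quartet inconsistency.

## 1. Introduction

A graphical model summarizes a large number of independency relationships by means of one graph. Singly connected networks are especially convenient, since they allow fast propagation (Pearl 1988) and can be recovered from few and simple statements (Geiger *et al.* 1990, de Campos 1998). In particular, de Campos (1998) characterized the dependency models isomorphic to trees and forests, and showed that the statements $I(\alpha,\beta\mid\gamma)$ determine them. These involve only three variables, so they can be tested on data sets of moderate size.

However, tests make mistakes, and real domains are rarely singly connected. What we usually want is the network that best agrees with the results obtained. For this purpose de Campos supplemented his Exact Tree algorithm with a Tree Approximation algorithm, based on a maximum weight spanning tree, and evaluated it experimentally. When run on the truth values of the tests, both may be far from optimal. If the true graph is a chain, one false independency at its central edge makes them cut the chain in two, contradicting $\Theta(n^3)$ results instead of one. Weighting each edge by the number of tests that support it is not enough either. With $n-2$ further errors the two ends of the chain appear adjacent, and the spanning tree again contradicts $\Theta(n^3)$ results.

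Guarantees are known when the objective is a score that decomposes over the network, for trees (Chow and Liu 1968) and for polytrees (Dasgupta 1999, Harviainen *et al.* 2026b). The number of contradicted tests does not decompose in this way. It has been minimized by exact search (Hyttinen *et al.* 2014), and used to study identification under a bounded number of errors (Harviainen *et al.* 2026a), but we know of no earlier constant-factor approximation for trees or forests. Numerical distances can be fitted by a tree within a constant factor (Cohen-Addad *et al.* 2021), but distances do not control separation. Two stars with different centres have distances differing by $O(n)$ in total, and disagree on $\Theta(n^2)$ tests.

When the internal nodes are hidden, tests on four variables are used instead (Pearl and Tarsi 1986). The corresponding problem is known in phylogenetics as minimum quartet inconsistency. For complete tables, the number of agreements admits an approximation scheme (Jiang *et al.* 2001). For the number of disagreements, the best ratios known to us are $O(n^2)$ for quartets (Jiang *et al.* 2000) and $n-2$ for rooted triplets (Byrka *et al.* 2010).

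We have two aims. The first is to approximate any table of first-order tests by a tree or a forest, within a constant factor. The second is to do the same with hidden internal nodes. Both problems are reduced to that of changing a family of sets as little as possible so that any two become nested or disjoint. This is the minimum-flip problem, for which the ratio of Chen *et al.* (2006) grows with the size of the sets. We obtain the ratio 54.

Section 2 fixes the notation, and Section 3 treats families of sets. Section 4 contains the algorithms for trees and forests, together with two lower bounds. Hidden variables are considered in Section 5, and Section 6 discusses what remains open. The lemmas are proven in the Appendix.

## 2. Preliminaries

Let $U$ be a set of $n\ge 3$ variables. A *table* $J$ assigns a value $J(\alpha,\beta\mid\gamma)\in\{0,1\}$ to each unordered pair $\{\alpha,\beta\}$ and each third variable $\gamma$. The value 1 means independence. Every dependency model defines a table, and we do not require any axiom to hold.

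The table of a forest $F$ on $U$ takes the value 1 when $\gamma$ *separates* $\alpha$ from $\beta$. This means that $\gamma$ lies on the chain linking them, or that there is no such chain. We write $d(\cdot,\cdot)$ for the number of entries in which two tables differ, and identify a forest with its table. So $d(J,F)$ is the number of results contradicted by $F$.

In a rooted forest, every node counts as its own ancestor and its own descendant. In a rooted tree, the *meet* $\alpha\wedge\beta$ is the lowest common ancestor of $\alpha$ and $\beta$. For two families of sets with the same indices, put

$$\|S-D\|=\sum_k |S_k\triangle D_k| .$$

Let $D_\gamma$ be the set of descendants of $\gamma$ in a rooted tree $T$. A node $\gamma\notin\{\alpha,\beta\}$ separates $\alpha$ from $\beta$ if, and only if, either $D_\gamma$ contains exactly one of them or $\gamma=\alpha\wedge\beta$. Hence any other rooted tree $T'$ on $U$, with descendant sets $D'_\gamma$, satisfies

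$$d(T,T')\le n\,\|D-D'\|+2\,\#\{\text{pairs whose meets in } T \text{ and } T' \text{ differ}\}. \tag{1}$$

A partition of the nodes of a graph *disagrees* with the graph on a pair if it splits an adjacent pair or joins a non-adjacent one. We use two results of Charikar *et al.* (2005) on minimizing the number of disagreements. This number can be approximated within a factor of 4 in deterministic polynomial time, and for some $c>1$ it is NP-hard to approximate it within $c$.

## 3. Families of sets: fitting a hierarchy

A family $D_1,\dots,D_m$ of subsets of $U$ is *laminar* if any two of its members are nested or disjoint. Empty and repeated sets are allowed. We first solve the fitting problem when the direction of the inclusions is prescribed, and then show that it suffices to prescribe it by size.

### 3.1. *Ordered families*

**Definition 1.** *A family $D_1,\dots,D_m$ is ordered if $i<k$ and $D_i\cap D_k\neq\emptyset$ imply $D_i\subseteq D_k$.*

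An *entry* of a family $S$ is a pair $(\alpha,k)$, which records whether $\alpha\in S_k$.

**Definition 2.** *A conflict in $S$ is a set of at most six entries stating that*

$$\alpha,\gamma\in S_i,\qquad \gamma,\beta\in S_j,\qquad \alpha\in S_k,\qquad \beta\notin S_k,$$

*where $i,j<k$. We allow $i=j$ and $\gamma\in\{\alpha,\beta\}$.*

An ordered family has no conflict, because the first three conditions force $S_i\subseteq S_k$ and then $S_j\subseteq S_k$.

The Ordered Fitting (OF) algorithm, in figure 1, marks entries until every conflict contains a marked one. It then merges clusters, using only the unmarked entries. Each cluster has a distinguished subset, its *core*, and can be captured only through that subset. The idea of building a hierarchy upwards through cores is taken from Cohen-Addad *et al.* (2021), who use it to round a linear program. For later use, some entries of the form $\alpha\in S_k$ may be declared *protected*.

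> **Ordered Fitting Algorithm**
>
> 1. **while** some conflict has no marked entry, mark all its unprotected entries.
> 2. For every $k$, let $Q_k=\{\alpha:(\alpha,k)\text{ is marked}\}$ and $P_k=S_k\setminus Q_k$.
> 3. Make each singleton a current cluster, equal to its own core.
> 4. **for** $k=1,\dots,m$ **do**
>    - **if** $|P_k|\le 2|Q_k|$ **then** set $L_k=\emptyset$;
>    - **else** replace the current clusters whose cores meet $P_k$ by their union $L_k$, with core $L_k\cap P_k$.
> 5. **return** $L_1,\dots,L_m$.

Figure 1. Algorithm for fitting an ordered family.

**Proposition 1.** *The OF algorithm runs in polynomial time and returns an ordered family $L$. For every ordered family $D$ that agrees with $S$ on the protected entries,*

$$\|S-L\|\le 18\,\|S-D\| .$$

*Proof.* There are polynomially many conflicts, and each iteration of step 1 marks a new entry, so the time is polynomial. The output is ordered because clusters are only merged.

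Every conflict contains an entry on which $S$ and $D$ differ, and such an entry is unprotected. So step 1 has at most $\|S-D\|$ iterations, and

$$\sum_k|Q_k|\le 6\,\|S-D\| .$$

We shall prove by induction on $k$ that $|S_k\triangle L_k|\le 3|Q_k|$, and that *every cluster is at most twice as large as its core*. If $|P_k|\le2|Q_k|$, then $|S_k|\le3|Q_k|$ and no cluster is created. Suppose therefore that $|P_k|>2|Q_k|$.

The clusters created before iteration $k$ form a rooted forest, in which the parent of a cluster is the one that replaced it. The cores of a cluster and of its parent always intersect. Moreover, they are contained in sets $P_i$ and $P_j$ with $i,j<k$ (for an initial singleton, take $i=j$). Call a cluster *blank* if its core is contained in $Q_k$.

Suppose that one of these two cores contains an element $\alpha\in P_k$, and that the other misses $P_k$. Then the other cluster is blank. Otherwise its core would contain some $\beta\notin P_k\cup Q_k$, and $\alpha$, $\beta$ and a common element $\gamma$ of the cores would give a conflict without marked entries.

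Now let $R=(S_k\triangle L_k)\setminus Q_k$, and take $\alpha\in R$. Follow the parents from $\{\alpha\}$ up to the current cluster containing $\alpha$. Exactly one of the two ends of this sequence has a core meeting $P_k$. By the previous paragraph, the sequence contains a blank cluster. Let $Y$ be the highest one. Then $\alpha$ belongs to $Y$ but not to its core.

The different clusters $Y$ obtained in this way are disjoint. By the induction hypothesis, each has at most as many elements outside its core as inside it. Their cores lie in $Q_k$, so $|R|\le|Q_k|$, and hence $|S_k\triangle L_k|\le2|Q_k|$.

Finally, let $r_1=|R\setminus L_k|$ and $r_2=|R\cap L_k|$. The new core has $|P_k|-r_1$ elements, and the rest of $L_k$ has at most $|Q_k|+r_2$. The first number exceeds the second, since $|P_k|>2|Q_k|\ge|Q_k|+r_1+r_2$. □

### 3.2. *Laminar families and rooted forests*

**Lemma 1.** *Suppose that $|S_1|\le\dots\le|S_m|$. For every laminar family $D$ there is an ordered family $D^\circ$ with $\|S-D^\circ\|\le3\|S-D\|$.*

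So the observed sizes, although erroneous, are good enough to decide which sets may contain which. Coppersmith *et al.* (2006) use a similar principle to rank the players of a tournament.

**Theorem 1.** *Given any family $S$ of subsets of $U$, we can find in polynomial time a laminar family $L$ such that $\|S-L\|\le54\|S-D\|$ for every laminar family $D$.*

*Proof.* Sort the sets by size, run OF without protected entries, and apply Lemma 1 and Proposition 1. □

In a rooted forest on $U$, each variable is an element and also the index of a set. The next lemma keeps these two roles consistent.

**Lemma 2.** *Let $U=\{1,\dots,n\}$, with $k\in S_k$ for all $k$ and $|S_1|\le\dots\le|S_n|$. If $D$ is the family of descendant sets of a rooted forest on $U$, there is an ordered family $D^\circ$ such that $k\in D^\circ_k\subseteq\{1,\dots,k\}$ for all $k$, and $\|S-D^\circ\|\le7\|S-D\|$.*

**Proposition 2.** *Given sets $S_\gamma\subseteq U$ with $\gamma\in S_\gamma$ for all $\gamma\in U$, we can find in polynomial time a rooted forest on $U$ whose descendant sets $L$ satisfy*

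$$\|L-D\|\le127\,\|S-D\|$$

*whenever $D$ is the family of descendant sets of a rooted forest on $U$.*

*Proof.* Number the variables as in Lemma 2. Run OF on the sets $S'_k=S_k\cap\{1,\dots,k\}$, protecting the entries $(k,k)$.

The element $k$ remains a singleton cluster until iteration $k$. So either $k\in L_k\subseteq\{1,\dots,k\}$ or $L_k=\emptyset$. In the second case we replace $L_k$ by $\{k\}$, which lowers the error and leaves the family ordered.

Now $i\in L_k$ implies $i\le k$ and $L_i\subseteq L_k$. Also, $i\in L_j\cap L_k$ with $j<k$ implies $j\in L_k$. Thus the relation $i\in L_k$ is a partial order in which the elements above any given one are comparable. That is, it is the descendant relation of a rooted forest.

Since $L_k$ and $D^\circ_k$ are contained in $\{1,\dots,k\}$, Proposition 1 and Lemma 2 give

$$\|S-L\|\le\|S-S'\|+18\|S'-D^\circ\|\le18\|S-D^\circ\|\le126\|S-D\| .$$

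The result follows from the triangle inequality. □

## 4. Observed variables: learning algorithms

### 4.1. *Algorithm for learning trees*

Once a root $\rho$ is chosen, the test $J(\rho,\alpha\mid\gamma)$ asks whether $\alpha$ descends from $\gamma$. So Proposition 2 controls the first term of (1). It does not control the second, because exchanging a node having many children with its parent may alter two descendant relationships and $\Theta(n^2)$ meets.

We therefore keep the shape of the tree and redistribute the variables among its nodes. For a permutation $\pi$ of $U$, let $T^\pi$ be the tree obtained from $T$ by placing the variable $\pi(\xi)$ at each node $\xi$. If $L_\xi$ and $A_\xi$ are the sets of descendants and ancestors of $\xi$ in $T$, we measure displacements by the metric

$$r(\xi,\eta)=|L_\xi\triangle L_\eta|+|A_\xi\triangle A_\eta| .$$

Let $W_\xi$ be the set of pairs whose meet in $T$ is $\xi$. A pair $\{\alpha,\beta\}$ *votes* for the variable $\gamma\in A_\alpha\cap A_\beta$ such that $\gamma\in\{\alpha,\beta\}$ or $J(\alpha,\beta\mid\gamma)=1$, provided that there is exactly one. Otherwise it votes for the root. The Near Tree (NT) algorithm is shown in figure 2.

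> **Near Tree Algorithm** (with root $\rho$)
>
> 1. For $\gamma\ne\rho$, let $S_\gamma=\{\gamma\}\cup\{\alpha\notin\{\rho,\gamma\}:J(\rho,\alpha\mid\gamma)=1\}$.
> 2. Apply Proposition 2 on $U\setminus\{\rho\}$. Join the resulting roots to $\rho$, obtaining $T$.
> 3. Let $g(\xi)$ be a most frequent vote in $W_\xi$, or $\xi$ if $W_\xi$ is empty.
> 4. Find a permutation $\pi$ minimizing
> $$\Phi(\pi)=n\sum_\xi r(\xi,\pi(\xi))+\sum_{\xi:\ \pi(\xi)\ne g(\xi)}|W_\xi| .$$
> 5. **return** $T^\pi$.

Figure 2. Algorithm for learning trees.

Step 4 is an assignment problem, so it takes polynomial time (Kuhn 1955). The *deterministic version* tries every root and keeps the output nearest to $J$. The *randomized version* draws one root uniformly, and takes for $g(\xi)$ the vote of one uniformly drawn pair of $W_\xi$.

**Lemma 3.** *Let $T$ and $T^*$ be trees on $U$ with the same root, descendant sets $L$ and $D$, and meets $\wedge$ and $\wedge^*$. Call a variable exact if it has the same ancestors in both. There is a permutation $\pi_0$ such that*

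*(a) $\sum_\xi r(\xi,\pi_0(\xi))\le4\|L-D\|$;*

*(b) $\pi_0(\alpha\wedge\beta)=\alpha\wedge^*\beta$ whenever $\alpha$ and $\beta$ are exact.*

In other words, one inexpensive relabelling corrects the meets of all the exact pairs at once.

**Theorem 2.** *For every table $J$, the deterministic NT algorithm returns in polynomial time a tree $\hat T$ with*

$$d(J,\hat T)\le6361\min_{T^*}d(J,T^*),$$

*where $T^*$ ranges over the trees on $U$. The randomized version reads at most $2n^2$ entries of $J$ and satisfies the same bound in expectation.*

*Proof.* Fix $T^*$, and let $\Delta=d(J,T^*)$. Root $T^*$ at $\rho$, with descendant sets $D$, and put $E=\|L-D\|$. The errors in the sets $S_\gamma$ are precisely the entries $J(\rho,\cdot\mid\cdot)$ contradicted by $T^*$. Summed over all roots, they number $2\Delta$. By Proposition 2, the average of $nE$ over the roots is at most $254\Delta$.

At most $E$ variables are inexact. Call a pair $\{\alpha,\beta\}$ *reliable* if both members are exact and $T^*$ contradicts no entry $J(\alpha,\beta\mid\cdot)$. At most $nE+\Delta$ pairs are unreliable. The meet is the only common ancestor lying on the chain between two nodes, so a reliable pair in $W_\xi$ votes for $\alpha\wedge^*\beta=\pi_0(\xi)$.

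If $g(\xi)\ne\pi_0(\xi)$, at least half of $W_\xi$ must be unreliable. Hence

$$b:=\sum_{\xi:\ g(\xi)\ne\pi_0(\xi)}|W_\xi|\le2(nE+\Delta). \tag{2}$$

In the randomized version, the probability that $g(\xi)\ne\pi_0(\xi)$ is at most the proportion of unreliable pairs in $W_\xi$. So (2) holds in expectation for each root. In both versions, Lemma 3 gives

$$\Phi(\pi)\le\Phi(\pi_0)\le4nE+b. \tag{3}$$

Next we apply (1) to $T^\pi$ and $T^*$. The descendant sets of $T^\pi$ and $T$ differ in as many entries as there are ordered pairs $(\xi,\eta)$ for which exactly one of $\eta\in L_\xi$ and $\pi(\eta)\in L_{\pi(\xi)}$ holds. Comparing both statements with $\eta\in L_{\pi(\xi)}$ bounds this number by $\sum_\xi r(\xi,\pi(\xi))$. So the first term of (1) is at most $nE+\Phi(\pi)$.

A pair with different meets in $T^\pi$ and $T^*$ has an inexact member, or has a member moved by $\pi$, or belongs to some $W_\xi$ with $\pi(\xi)\ne\pi_0(\xi)$. As $r\ge1$ on distinct nodes, there are at most $nE+\Phi(\pi)+b$ such pairs. Using (3) and then (2),

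$$d(T^\pi,T^*)\le3nE+3\Phi(\pi)+2b\le15nE+5b\le25nE+10\Delta .$$

The average of the last expression over the roots is at most $6360\Delta$. The triangle inequality now gives both guarantees. The randomized version reads at most $n^2$ entries in step 1 and at most $n^2$ in step 3. □

### 4.2. *Algorithm for learning forests*

For forests, we first estimate the connected components. Put $N=n-2$, the number of entries of each pair. We call a graph $H$ on $U$ *admissible* if it contains every pair having at least $3N/16$ zero entries in $J$, and no pair having at most $N/16$. Let $H'$ be obtained from $H$ by adding all the pairs with at least $N/4$ common neighbours in $H$.

**Lemma 4.** *If $H$ is admissible, then the components of any forest $F^*$ on $U$ disagree with $H'$ on at most $144\,d(J,F^*)/N$ pairs.*

The common neighbours are needed because the two ends of a very long chain are separated by almost every variable, just as if they were disconnected.

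**Lemma 5.** *Let $\mathcal P$ be a partition of $U$ that differs on $p$ pairs from the partition into components of a forest $F^*$. There is a forest $F'$ whose components are the classes of $\mathcal P$, with $d(F',F^*)\le6np$.*

So we lose little by committing ourselves to approximately correct components. The Near Forest (NF) algorithm builds an admissible $H$, applies the 4-approximation of Section 2 to $H'$, and runs NT inside each class of the resulting partition. A class with one or two variables has only one spanning tree, and needs no tests.

**Theorem 3.** *There is an absolute constant $C$ such that, for every table $J$, the NF algorithm returns in deterministic polynomial time a forest $\hat F$ with*

$$d(J,\hat F)\le C\min_{F^*}d(J,F^*),$$

*where $F^*$ ranges over the forests on $U$. A randomized version reads $O(n^2\log n)$ entries and achieves this bound with probability at least $2/3$.*

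*Proof.* Let $F^*$ be optimal and $\Delta=d(J,F^*)$. By Lemma 4 and the triangle inequality, the computed partition differs from that of $F^*$ on at most $720\Delta/N$ pairs. Since $n\le3N$, Lemma 5 gives a forest $F'$, with the computed components, such that $d(J,F')=O(\Delta)$.

The forests $\hat F$ and $F'$ agree on every entry whose three variables are not all in one class. Applying Theorem 2 inside each class, we obtain $d(J,\hat F)\le6361\,d(J,F')$.

In the randomized version we sample $O(\log n)$ entries for each pair, and put the pair in $H$ if at least one eighth of them are zero. By Hoeffding's inequality, $H$ is admissible with probability at least $5/6$. We then use the randomized NT algorithm, which reads at most $2n^2$ entries over all the classes. By Markov's inequality, $d(J,\hat F)\le 6\cdot6361\,d(J,F')$ with conditional probability at least $5/6$. □

The guarantee extends to statements that were never tested. In a forest, a non-empty set separates two nodes if, and only if, one of its elements does (de Campos 1998, Proposition 2). Suppose that $J$ differs from some forest $F^*$ in a fraction $\varepsilon$ of its entries. Then $\hat F$ differs from $F^*$ in a fraction at most $(C+1)\varepsilon$. By the union bound, they disagree on a fraction at most $k(C+1)\varepsilon$ of the statements $I(\alpha,\beta\mid Z)$ with $|Z|=k$, for every $1\le k\le n-2$.

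### 4.3. *Lower bounds*

**Proposition 3.** *Any algorithm for trees or forests that achieves a finite factor on every table, with probability at least $2/3$, reads at least $(n-1)(n-2)/6$ entries in the worst case.*

*Proof.* The algorithm must reproduce the table of any tree with probability at least $2/3$. Consider a star with centre $\rho$, and the $(n-1)(n-2)$ trees obtained by detaching a leaf $\alpha$ and joining it to another leaf $\gamma$. This changes only the entries $(\alpha,\cdot\mid\gamma)$ and $(\alpha,\gamma\mid\rho)$. So each entry is changed in at most two of these trees.

If at most $t$ entries are read, then for one of these trees the run on the star reads a changed entry with probability at most $2t/((n-1)(n-2))$. To distinguish that tree from the star, this probability must be at least $1/3$. □

**Proposition 4.** *For some $c>1$, it is NP-hard to approximate the forest nearest to a table within a factor of $c$.*

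*Proof.* Let $G$ be a graph with $m$ nodes whose best partition has $q$ disagreements. The case $q=0$ is easily recognized, so assume $q\ge1$. Add isolated nodes until $N=m^4$, and set $J(\alpha,\beta\mid\gamma)=0$ exactly when $\alpha$ and $\beta$ are adjacent. Spanning each class of the best partition by a tree gives a forest within $Nq+m^3$ of $J$.

Conversely, let the components of a forest $F$ induce a partition of the original nodes with $q'$ disagreements. If $F$ has fewer than $m^2$ edges, each disagreement costs at least $N-m^2$ entries. Otherwise, more than $m^2/2\ge q'$ edges of $F$ are absent from $G$, and each costs $N$ entries. In both cases $d(J,F)\ge(N-m^2)q'$.

A factor $c$ for forests would therefore give a factor $c(1+O(1/m))$ for partitions. The hardness result quoted in Section 2 completes the proof. □

## 5. Hidden variables: learning algorithms

Suppose now that $U$ is the set of leaves of a *binary tree*, whose internal nodes are hidden and have degree three. Any four leaves split in exactly one way into two pairs linked by disjoint chains. This split is their *quartet*, written $\alpha\beta|\gamma\delta$.

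In a *rooted binary tree*, each internal node has two children. The set of leaves below a node is a *clade*. The tree has the *triplet* $\alpha\beta|\gamma$ if some clade contains $\alpha$ and $\beta$ but not $\gamma$.

A complete quartet table selects one of the three possible quartets for each set of four variables. Complete triplet tables are defined in the same way.

For a clade $X$, let $X_1$ and $X_2$ be its children, with $|X_1|\ge|X_2|$, and let $X^s$ be its sibling. Define

$$w(X)=|X_1||X_2|+|X||X^s|,$$

omitting the first term for a leaf and the second for the root.

**Lemma 6.** *Assign a set $\hat X\subseteq U$ to each clade $X$ of a rooted binary tree. Call a triplet $\alpha\beta|\gamma$ of the tree lost if no set $\hat X$ contains $\alpha$ and $\beta$ but not $\gamma$. The number of lost triplets is at most $6\sum_X w(X)\,|X\triangle\hat X|$.*

So it is enough to estimate the clades with the weights $w$. These are exactly the multiplicities with which the clades can be read from a triplet table.

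**Theorem 4.** *The following can be found in deterministic polynomial time:*

*(a) from any complete triplet table, a rooted binary tree contradicting at most 1981 times as many entries as the best one;*

*(b) from any complete quartet table, a binary tree contradicting at most 7921 times as many entries as the best one.*

*Proof.* (a) For each unordered pair $\{\alpha,\beta\}$ and each ordered pair $(\alpha,\gamma)$ of distinct variables, form the sets

$$S_{\alpha\beta}=U\setminus\{\gamma:\text{the table has }\alpha\beta|\gamma\},\qquad S_{\alpha;\gamma}=\{\alpha\}\cup\{\beta:\text{the table has }\alpha\beta|\gamma\}.$$

Apply Theorem 1 to this family. Since the output $L$ is laminar, there is a rooted binary tree having all its non-empty sets as clades. Return any such tree.

Let $T^*$ contradict $\Delta$ entries, and let $D$ be the family formed in the same way from the triplets of $T^*$. Then $D_{\alpha\beta}$ is the smallest clade containing $\alpha$ and $\beta$, and $D_{\alpha;\gamma}$ is the largest clade containing $\alpha$ but not $\gamma$. So $D$ is laminar, and each clade $X$ occurs in it $w(X)$ times.

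A wrong triplet changes two entries in the sets of the first kind and four in those of the second. Hence $\|S-D\|=6\Delta$ and $\|L-D\|\le330\Delta$. Let $\hat X$ be the best of the $w(X)$ sets of $L$ corresponding to $X$. By Lemma 6, at most $1980\Delta$ triplets of $T^*$ are lost, and the returned tree has all the others.

(b) For each variable $\rho$, read the quartets $\alpha\beta|\gamma\rho$ as triplets $\alpha\beta|\gamma$ on $U\setminus\{\rho\}$. Apply (a) and join $\rho$ to the root. Return the best of these $n$ trees.

If $T^*$ contradicts $\Delta$ quartets, some $\rho$ occurs in at most $4\Delta/n$ of them. For this $\rho$, our tree and $T^*$ differ on at most $7920\Delta/n$ triplets. The triplets on four leaves determine the rooted subtree they span, and hence their quartet. So every set of four variables on which the trees differ contains a differing triplet. Each triplet lies in $n-3$ such sets, so the trees differ on at most $7920\Delta$ quartets. □

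## 6. Concluding remarks

We have shown that an undirected singly connected network can be fitted to any complete table of first-order tests with an error proportional to the least possible. The same holds for binary trees with hidden internal nodes and complete quartet tables. Directed forests without head to head nodes are included, since they have the same separations as their skeletons.

Our constants are worst-case bounds which we have not tried to optimize, and we have carried out no experiments. The hardness result is proven only for forests, so approximation schemes for trees or quartets are not excluded by our arguments.

We have not solved the problem for general polytrees. There, the tests involving a fixed root do not reveal the part of the skeleton lying beyond two head to head nodes, so our reduction to a single laminar family does not apply. Deciding whether the nearest polytree can be approximated within a constant factor is the natural next step.

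## Appendix: proof of lemmas

**Proof of Lemma 1.** Let $e_k=|S_k\triangle D_k|$. Call $k$ *good* if $e_k<|S_k|/3$, and *bad* otherwise. For bad $k$ we put $D^\circ_k=\emptyset$, at a cost of $|S_k|\le3e_k$. For good $k$,

$$\tfrac23|S_k|<|D_k|<\tfrac43|S_k| . \tag{4}$$

We decompose the distinct sets with good indices into heavy paths (Sleator and Tarjan 1983). The parent of such a set is the smallest one properly containing it, if there is any. Link a set to its parent when it has more than half the parent's size. Each parent is linked to at most one child, so the links form disjoint paths. If $A\subsetneq B$ lie on different paths, then $|A|\le|B|/2$.

Within each path, redistribute the sets among their good indices, keeping multiplicities, so that they increase with the index. This defines a permutation $\sigma$ of the good indices, and we put $D^\circ_k=D_{\sigma(k)}$.

The numbers $|S_k|$ are already sorted. Therefore (4) remains true for $D^\circ_k$, and the sum of the absolute differences between the sizes of the sets and the numbers $|S_k|$ does not increase. Since $D_k$ and $D_{\sigma(k)}$ are nested,

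$$\sum_{k\text{ good}}|D_k\triangle D_{\sigma(k)}|=\sum_{k\text{ good}}\big||D_k|-|D_{\sigma(k)}|\big|\le2\sum_{k\text{ good}}e_k . \tag{5}$$

So $\|S-D^\circ\|\le3\sum_k e_k$.

The family $D^\circ$ is laminar. If it were not ordered, there would be good indices $i<k$ with $D^\circ_k\subsetneq D^\circ_i$. These sets would lie on different paths, giving

$$\tfrac23|S_k|<|D^\circ_k|\le\tfrac12|D^\circ_i|<\tfrac23|S_i| .$$

This contradicts $i<k$. □

**Proof of Lemma 2.** We keep the previous notation, and let $\sigma$ fix the bad indices. For good $k$, put $M_k=\{i:\sigma(i)\in D_{\sigma(k)}\}$. These sets form an ordered family, and $k\in M_k$.

One of $i$ and $\sigma(i)$ is an ancestor of the other. The number of sets $D_j$ containing exactly one of them is their distance in the forest, which is at most $|D_i\triangle D_{\sigma(i)}|$. By (5), passing from the sets $D_{\sigma(k)}$ to the sets $M_k$ changes at most $2\sum_{\text{good}}e_k$ entries. Hence

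$$\sum_{k\text{ good}}|S_k\triangle M_k|\le5\sum_{k\text{ good}}e_k .$$

Now define $D^\circ_k=M_k\cap\{1,\dots,k\}$ for good $k$, and $D^\circ_k=\{k\}$ for bad $k$. This family is ordered, and each bad set costs at most $3e_k$. It remains to count the deleted entries, namely those with $i\in M_k$ and $i>k$.

Such an $i$ cannot be good. Indeed, $\sigma(i)\in D_{\sigma(k)}$ would give $D_{\sigma(i)}\subsetneq D_{\sigma(k)}$, whereas the family of Lemma 1 is ordered.

For a fixed bad $i$, the sets $D_{\sigma(k)}$ concerned all contain $i$, so they are distinct and nested. Their sizes are less than $\frac43|S_k|\le\frac43|S_i|\le4e_i$, so there are at most $4e_i$ of them. Altogether,

$$\|S-D^\circ\|\le5\sum_{\text{good}}e_k+7\sum_{\text{bad}}e_k . \qquad\square$$

**Proof of Lemma 3.** Let $A^*_\eta$ be the set of ancestors of $\eta$ in $T^*$. Put $h(\xi)=\eta$ whenever $A_\xi=A^*_\eta$. A node is determined by its set of ancestors, so $h$ is an injective partial map. If $\alpha$ and $\beta$ are exact, they have the same common ancestors in both trees. Hence $h(\alpha\wedge\beta)=\alpha\wedge^*\beta$.

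Let $h(\xi)=\eta$. Then $\eta$ is an ancestor of $\xi$ in $T$, and $\xi$ is an ancestor of $\eta$ in $T^*$. The first fact gives $r(\xi,\eta)\le2|L_\eta\setminus L_\xi|$. The second gives $D_\eta\subseteq D_\xi$, and therefore

$$L_\eta\setminus L_\xi\subseteq(L_\eta\setminus D_\eta)\cup(D_\xi\setminus L_\xi).$$

Summing, and using injectivity, we obtain $\sum_\xi r(\xi,h(\xi))\le2\|L-D\|$.

The arrows $\xi\to h(\xi)$ form disjoint cycles and paths. Extend $h$ to a permutation $\pi_0$ by sending the last node of each path to its first node, and fixing all remaining nodes. By the triangle inequality, this at most doubles the sum. □

**Proof of Lemma 4.** Call a pair *near* if $F^*$ links it by a chain with at most $3N/4$ interior nodes. A near pair has at least $N/4$ zero entries in the table of $F^*$, and a disconnected pair has none.

Call a pair *faulty* if it is near but not in $H$, or disconnected but in $H$. A faulty pair has at least $N/16$ entries contradicted by $F^*$. So the number $t$ of faulty pairs is at most $16\,d(J,F^*)/N$.

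Let $\{\alpha,\beta\}$ be a disagreement with $H'$ which is not faulty. We claim that there are at least $N/4$ nodes $\gamma$ for which $\{\alpha,\gamma\}$ or $\{\beta,\gamma\}$ is faulty.

If the pair is disconnected, it has at least $N/4$ common neighbours in $H$, and each of them has this property.

Otherwise, the pair is linked by a chain with $s$ interior nodes, where $3N/4<s\le N$. Fewer than $s-3N/4$ of these nodes fail to be near $\alpha$, and the same holds for $\beta$. So more than $3N/2-s\ge N/2$ of them are near both. Fewer than $N/4$ are common neighbours in $H$, and the claim follows.

Each faulty pair shares a node with $2N$ other pairs. Hence there are at most $8t$ disagreements which are not faulty, and at most $9t$ in total. □

**Proof of Lemma 5.** Consider a component of $F^*$ with $k$ nodes, and suppose that its largest intersection with a class of $\mathcal P$ has $k-s$ nodes. Then $\mathcal P$ splits at least $ks/2$ pairs of this component.

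Isolate the other $s$ nodes one by one. To isolate $\gamma$, remove its edges, choose one of its former neighbours $\eta$, and join the other former neighbours to $\eta$. This changes at most $kn$ entries whose pair contains $\gamma$. Any other changed entry has its pair in the component and is conditioned on $\gamma$ or $\eta$, so there are at most $k^2\le kn$ of these. The cost for the component is at most $2ksn$.

After treating all the components, every tree of the forest lies within a class. Add edges to connect each class without creating cycles. This changes only the entries of the newly connected pairs. Such a pair either was disconnected in $F^*$, or lay in one component and contains a node that we isolated. Each component has at most $ks$ pairs of the second kind.

Thus each component costs at most $3ksn$, which is at most $6n$ for each of its split pairs. Each pair joined by $\mathcal P$ but disconnected in $F^*$ costs at most $n$. □

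**Proof of Lemma 6.** The argument is modelled on the comparison of inversions with displacements in a permutation (Diaconis and Graham 1977). Put $e(X)=|X\triangle\hat X|$, and

$$a=\sum_X|X_1||X_2|\,e(X),\qquad b=\sum_X|X||X^s|\,e(X).$$

Let $\alpha\beta|\gamma$ be lost. Let $X$ be the smallest clade containing $\alpha$ and $\beta$, named so that $\alpha\in X_1$ and $\beta\in X_2$. Let $Z$ be the smallest clade also containing $\gamma$, and put

$$m=|Z\setminus X|=\sum_{X\subseteq Y\subsetneq Z}|Y^s| .$$

Each clade $Y$ in this sum satisfies $\{\alpha,\beta\}\not\subseteq\hat Y$ or $\gamma\in\hat Y$. Therefore at least one of the following cases occurs.

*Case 1: $\gamma\in\hat X$.* For a fixed $X$ there are $|X_1||X_2|$ pairs and at most $e(X)$ choices of $\gamma$. This gives at most $a$ triplets.

*Case 2: $\{\alpha,\beta\}\not\subseteq\hat X$ and $m\le|X_2|$.* For a fixed $X$ there are at most $e(X)|X_1|$ such pairs. The possible sets $Z\setminus X$ are nested and have at most $|X_2|$ elements, so there are at most $|X_2|$ choices of $\gamma$. This again gives at most $a$ triplets.

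*Case 3: the clades $Y$ with $\{\alpha,\beta\}\not\subseteq\hat Y$ contribute at least $m/2$ to the sum.* Let $\mu(\alpha,\beta)$ be the sum of $|Y^s|$ over all the non-root clades $Y$ such that $\{\alpha,\beta\}\subseteq Y$ and $\{\alpha,\beta\}\not\subseteq\hat Y$. Then $|Z\setminus X|\le2\mu(\alpha,\beta)$. By nestedness, a fixed pair allows at most $2\mu(\alpha,\beta)$ choices of $\gamma$. The sum of $\mu$ over all pairs is at most $b$, so there are at most $2b$ such triplets.

*Case 4: $m>|X_2|$, and the clades $Y$ with $\gamma\in\hat Y$ contribute at least $m/2$.* Let $\nu(\alpha,\gamma)$ be the sum of $|Y^s|$ over all the clades $Y$ such that $\alpha\in Y$ and $\gamma\in\hat Y\setminus Y$. Then $\beta\in Z\setminus X_1$, and

$$|Z\setminus X_1|=m+|X_2|<2m\le4\nu(\alpha,\gamma).$$

Once $\alpha$ and $\gamma$ are fixed, so is $Z$, and the possible sets $Z\setminus X_1$ are nested. Hence there are at most $4\nu(\alpha,\gamma)$ choices of $\beta$. The sum of $\nu$ over all ordered pairs is at most $b$, so there are at most $4b$ such triplets.

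In total, at most $2a+6b\le6\sum_X w(X)e(X)$ triplets are lost. □
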